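\documentclass[12pt]{amsart}
\usepackage[a4paper,margin=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}
\newcommand{\pin}{\mathrm{pin}}

\begin{document}

\title{Sketching ordered moments with relative error}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A stream over $n$ letters has $n^M$ ordered moments of order $M$: its subsequence counts, or its signature coordinates. We show that for a fixed alphabet and a cash register stream of length $L$, all of them can be maintained with relative error $\epsilon$ in memory $\epsilon^{-1}\exp O(\log^2(M\log L))$. The sketch is deterministic, makes one pass and serves all sliding windows at once. Quasi-polynomial memory is also necessary: two letters and an error factor of two already require $\exp\Omega(\log^2M/\log^*M)$ bits. For fixed order and a growing alphabet, the optimal memory is $n^{\lceil M/2\rceil}$ up to logarithmic factors.
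\end{abstract}

\maketitle

\section{Introduction}

\subsection{The pattern counting problem}

Let $A$ be an alphabet of $n\ge2$ letters. A \emph{cash register stream} $\sigma$ is a finite sequence of events $\sigma_i=(\lambda_i,a_i)$, each with a positive weight and a letter. Lyons and Oberhauser \cite{LO} describe such a stream by the non-commutative power series
\[
\Phi(\sigma)=p(\sigma_1)p(\sigma_2)\cdots=\sum_{w}\Phi_w(\sigma)\,w,
\]
where $w$ runs over words and the event map is
\[
p(\lambda,a)=1+\lambda a\qquad\text{or}\qquad p(\lambda,a)=\exp(\lambda a).
\]
The coefficients $\Phi_w(\sigma)$ are the \emph{ordered moments} of $\sigma$. With the first map and unit weights, $\Phi_w(\sigma)$ is the number of occurrences of the pattern $w$ as a subsequence. With the second, $\Phi(\sigma)$ is the signature of a monotone path. All our results hold for both maps.

Rescaling the weights does not change relative errors. We therefore assume throughout that
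\[
\lambda_i\ge1,\qquad \|\sigma\|:=\sum_i\lambda_i\le L,
\]
and we consider patterns of length at most $M$, where $L,M\ge2$. We ask how much memory is needed to report every $\Phi_w(\sigma)$ up to a factor $1\pm\epsilon$, when $w$ is named only after the stream has passed.

\subsection{Examples}

The sketch in \cite{LO} estimates a moment of order $M$ with additive error $\epsilon\sum_{|v|=M}\Phi_v(\sigma)$. At most $1/\epsilon$ of the $n^M$ moments can exceed this error. In a long uniformly random string each pattern has a share of about $n^{-M}$, so none does once $n^M$ is well above $1/\epsilon$. Yet small moments are often the ones of interest. An abnormal sequence of network events is rare by definition. The ratio $\Phi_{wa}/\Phi_{wb}$, which compares two continuations of a motif $w$, is a ratio of two small moments. The string kernel of two dissimilar texts can be carried entirely by patterns that are rare in one of them.

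Exact storage answers all such questions, but it costs about $n^M/M$ bits or more (Appendix \ref{app:exact}).

\subsection{Sketching}

Approximation removes this exponential growth. Put $R=nM\log_2L$.
\begin{enumerate}
\item \textbf{(All patterns)} A deterministic one-pass algorithm keeps $\epsilon^{-1}R^{O(n\log R)}$ reweighted events and preserves every moment of order at most $M$ up to a factor $1\pm\epsilon$ (Theorem \ref{thm:main}).
\item \textbf{(All windows)} The same events give this guarantee for every suffix of the stream. The window length can be chosen at query time.
\item \textbf{(No polynomial sketch)} For two letters, every randomized sketch that is accurate to a factor two needs $M^{\Omega(\log M/\log^*M)}$ bits (Theorem \ref{thm:lower}). Here $\log^*$ is the iterated binary logarithm.
\item \textbf{(Large alphabets)} For fixed $M$ and $\epsilon$, memory $n^{\lceil M/2\rceil}$ is necessary and, up to logarithmic factors, sufficient (Theorem \ref{thm:large}).
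\end{enumerate}
For binary strings of length at most $4^M$, the number of bits needed is thus as follows.
\begin{center}
\begin{tabular}{|l|l|}
\hline
Does $w$ occur? & $\Theta(M\log M)$, by \cite{KKS,BC}\\
How often, approximately? & between $M^{\Omega(\log M/\log^*M)}$ and $M^{O(\log M)}$\\
How often, exactly? & $2^{\Theta(M)}$\\
\hline
\end{tabular}
\end{center}

\subsection{Related work and contributions}

\begin{enumerate}
\item The hashing scheme of \cite{LO} attains the additive error above with probability $1-\delta$ using $O(\epsilon^{-M}\log\frac1\delta)$ counters. Its cost is logarithmic in $n$, which no relative error sketch can match. Ferrucci, Perr\'ee and Lyons \cite{FPL} optimize the storage of a path for solving linear differential equations, again with additive error.
\item Which patterns occur at all is the subject of Simon's congruence \cite{Simon}. For fixed $n$, Karandikar, Kufleitner and Schnoebelen \cite{KKS} show that this information amounts to $\Theta(M^{n-1}\log M)$ bits, and Bringmann and Chaudhury \cite{BC} give a matching streaming algorithm. These are the closest earlier results. The case of fixed $M$ is treated in \cite{KPPPS}, where the exponent $\lceil M/2\rceil$ also arises. None of these summaries retains counts.
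\item The vector of exact counts of order $M$ is known as the $M$-deck. See \cite{NP} for recent bounds on the number of decks.
\item For $M=1$, relative error over sliding windows is achieved by the exponential histograms of Datar, Gionis, Indyk and Motwani \cite{DGIM}; see also \cite{BO}. The introduction of \cite{LO} asks for an ordered version of that sketch. Theorem \ref{thm:main} provides one.
\end{enumerate}
We know of no earlier relative error bound that is subexponential in $M$ and sublinear in $L$.

Our upper bound rests on a structural fact (Proposition \ref{prop:double}): one can cut any stream at quasi-polynomially many events so that between cuts none of the exponentially many running counts more than doubles. This is a counting analogue of the theorem of Masopust and Thomazo \cite{MT} that the set of occurring patterns changes at most $\binom{M+n}{n}-1$ times. Our lower bound shows that the analogue cannot be polynomial. It uses a pattern as an address, which forces almost all of its occurrences into one of quasi-polynomially many places in a binary string.

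\begin{rem}
The factor $\log^*M$ between the two exponents remains open, as does the precise complexity when $n$ and $M$ grow together. We have not optimized constants.
\end{rem}

\section{From running counts to short streams}

\subsection{Streams as measures}

Let event $i$ occupy the time interval $(i-1,i]$. For each letter $a$, let $x^a$ be the measure that gives this interval mass $\lambda_i$ if $a_i=a$ and mass zero otherwise. The mass is an atom at $i-\frac12$ when $p=1+\lambda a$, and is spread uniformly when $p=\exp(\lambda a)$. For an interval $I$ and a word $w=w_1\cdots w_k$, put
\[
\Phi_w(I)=\int_{\substack{t_1<\dots<t_k\\ t_1,\dots,t_k\in I}}dx^{w_1}(t_1)\cdots dx^{w_k}(t_k),
\qquad x(I)^w=\prod_{i=1}^kx^{w_i}(I).
\]
Both equal $1$ for the empty word. If $I=(s,t]$ has integer endpoints, then $\Phi_w(I)=\Phi_w(\sigma_{s+1},\dots,\sigma_t)$. Splitting, enlarging or shrinking the domain of integration gives
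\begin{gather}
\Phi_w(s,t]=\sum_{w=uv}\Phi_u(s,r]\,\Phi_v(r,t]\qquad(s\le r\le t),\label{eq:chen}\\
\Phi_{uv}(I)\le\Phi_u(I)\Phi_v(I),\qquad\Phi_w(I)\le x(I)^w,\label{eq:sub}\\
\Phi_w(I)\ge\prod_{i=1}^kx^{w_i}(J_i)\quad\text{for disjoint intervals }J_1<\dots<J_k\text{ in }I.\label{eq:spread}
\end{gather}
The first of these is Chen's identity. If $I$ has integer endpoints and $|w|\le M$, our normalization also gives
\begin{equation}\label{eq:range}
\Phi_w(I)=0\quad\text{or}\quad 1/M!\le\Phi_w(I)\le L^M .
\end{equation}
The \emph{running counts} $F_w(t)=\Phi_w(0,t]$ are non-decreasing and satisfy
\begin{equation}\label{eq:rec}
F_{ua}(t)=\int_{(0,t]}F_u(r-)\,dx^a(r).
\end{equation}
Reversing both the stream and the word leaves a moment unchanged. Every statement about prefixes therefore has a mirror image for suffixes.

\subsection{Marks and gaps}

Suppose that some events are \emph{marked}. A \emph{gap} is a maximal interval of consecutive unmarked events. It has the form $(s,t]$ with integers $s<t$.

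To \emph{split an interval $I$ at rate $\beta$}, scan $I$ once for each letter $a$. Mark the current event whenever the $a$-weight since the previous mark of this scan, including the current event, exceeds $\beta x^a(I)$. This creates at most $n/\beta$ marks, and every gap $J$ in $I$ has $x^a(J)\le\beta x^a(I)$ for all $a$.

\subsection{Merging events}

A \emph{reweighting} of $\sigma$ has the same letters at the same times, with new weights that may be zero. Events of weight zero have no effect on $\Phi$ and are not stored.

\begin{defn}
Let $T_a$ be a set of marked events for each letter $a$. The \emph{merged stream} is the following reweighting: in each gap of $T_a$, the first event with letter $a$ receives the total $a$-weight of the gap, and the other events with letter $a$ receive weight zero.
\end{defn}

The merged stream has at most $\sum_a(2|T_a|+1)$ non-zero weights. They are at least $1$, and their sum is $\|\sigma\|$. Write $\alpha\approx_\delta\alpha'$ if $e^{-\delta}\alpha'\le\alpha\le e^{\delta}\alpha'$.

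\begin{lem}\label{lem:merge}
Suppose that for every letter $a$, every gap $(s,t]$ of $T_a$ and every word $u$ with $|u|<m$,
\[
F_u(t)\le e^\eta F_u(s)\quad\text{and}\quad F_{ua}(t)\le e^\eta F_{ua}(s).
\]
Then the running counts $G_w$ of the merged stream satisfy $G_w(t)\approx_{2\eta|w|}F_w(t)$ for all real $t$ and all $|w|\le m$.
\end{lem}

\begin{proof}
We use induction on $|w|$; the empty word is trivial. Let $y^a$ be the measures of the merged stream and put
\[
E(t)=\int_{(0,t]}F_u(r-)\,dy^a(r).
\]
By \eqref{eq:rec} and the claim for $u$, we have $G_{ua}(t)\approx_{2\eta|u|}E(t)$.

The measures $x^a$ and $y^a$ agree outside the gaps of $T_a$. They give each gap the same mass, and on a gap the integrand varies by at most a factor $e^\eta$. Hence $E(t)\approx_\eta F_{ua}(t)$ unless $t$ is interior to a gap. If $t$ is interior to the gap $(s,s']$, then
\[
e^{-2\eta}F_{ua}(t)\le e^{-\eta}F_{ua}(s)\le E(s)\le E(t)\le E(s')\le e^{\eta}F_{ua}(s')\le e^{2\eta}F_{ua}(t).
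\]
In both cases $E(t)\approx_{2\eta}F_{ua}(t)$, which proves the claim for $ua$.
\end{proof}

Marking the growth of each running count separately would take about $n^M$ sets of marks. The next section shows that the counts can share far fewer.

\section{Sketching all patterns at once}

Recall that $R=nM\log_2L$. Logarithms without a subscript are natural, and implied constants in this section are absolute.

\begin{thm}\label{thm:main}
Let $0<\epsilon<1$. The deterministic one-pass Algorithm \ref{alg:stream} maintains a reweighting $\hat\sigma$ of the events $\sigma_1,\dots,\sigma_t$ read so far, with at most
\[
\epsilon^{-1}R^{O(n\log R)}
\]
non-zero weights, such that
\[
\bigl|\Phi_w(\hat\sigma_s,\dots,\hat\sigma_t)-\Phi_w(\sigma_s,\dots,\sigma_t)\bigr|
\le\epsilon\,\Phi_w(\sigma_s,\dots,\sigma_t)
\]
for all $s\le t$ and all $|w|\le M$. A bound of the same form holds for the working memory and for the number of arithmetic operations per event and per query. If the weights are integers, it also holds for the memory in bits.
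\end{thm}

Three features of the statement are worth pointing out.
\begin{itemize}
\item The sketch is itself a stream, so any algorithm for computing with ordered moments can be run on it.
\item A moment is estimated as zero exactly when it is zero. Some exponential dependence on $n$ is therefore unavoidable when $M\ge2n$: by \cite[Theorem 1.2]{KKS}, recording which patterns occur takes more than $(M/n)^{n-1}\log_2(M/n)$ bits.
\item For fixed $n$ and $\epsilon$, the memory is $L^{o(1)}$ for patterns of length up to $\exp o(\sqrt{\log L})$. A table of all moments has that size only for $M=o(\log L)$.
\end{itemize}

The main step of the proof is the following.

\begin{prop}\label{prop:double}
One can mark $R^{O(n\log R)}$ events of $\sigma$ so that $F_w(t)\le2F_w(s)$ for every gap $(s,t]$ and every word with $|w|\le M$.
\end{prop}

We place the marks on nested intervals. If a gap more than doubled a count, then many occurrences of the pattern would crowd towards that gap at every scale. We compare them with occurrences that spread their letters out. The comparison shows that, at each scale, the crowded part must lose a constant fraction either of one of its rounded letter counts or of a certain potential. This can go on for only $O(n\log R)$ scales.

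Fix the parameters
\begin{gather*}
h=\lfloor\log_2M\rfloor+1,\qquad\Psi=M\log(LM),\qquad d=nh+\lceil8n\log\Psi\rceil+1,\\
\xi=\frac1{4Md},\qquad\beta=(\xi/3)^2,\qquad B=M(M\log_2L+1)+n/\beta .
\end{gather*}
Then $d=O(n\log R)$ and $B=R^{O(1)}$.

\subsection{Marking one interval}

The \emph{profile} of a non-empty word $u$ with $|u|\le M$ is the vector $\kappa=(\kappa_a)_{a\in A}$ obtained by rounding each non-zero letter count of $u$ down to a power of two. Each $\kappa_a$ is zero or one of $h$ powers of two.

Let $I$ be an interval of events and $\kappa$ a profile such that $x^a(I)>0$ whenever $\kappa_a>0$. For an interval of events $J\subset I$, define its \emph{richness}
\[
\rho(J)=\min_{a:\,\kappa_a>0}\Bigl(\frac{x^a(J)}{x^a(I)}\Bigr)^{\kappa_a}.
\]
Richness increases with $J$, and it is either zero or lies in $[L^{-M},1]$. The next lemma is a weighted form of the greedy factorization into rich factors used in \cite{KKS,BC}.

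\begin{lem}\label{lem:mark}
Given $(I,\kappa)$, one can mark at most $B$ events of $I$ so that every gap $J$ in $I$ has the following properties.
\begin{enumerate}
\item[(a)] $x^a(J)\le\beta x^a(I)$ for all letters $a$.
\item[(b)] If $\rho(J)>0$, then $I$ contains $M$ disjoint intervals to the left of $J$, each of richness at least $\rho(J)/2$.
\end{enumerate}
\end{lem}

\begin{proof}
Scan $I$ from left to right in phases $i=0,1,\dots$. In phase $i$, mark the current event whenever the events since the previous mark, including the current one, form an interval of richness at least $2^iL^{-M}$. Pass to the next phase after $M$ marks. Since richness is at most $1$, this produces at most $M(M\log_2L+1)$ marks.

A gap $J$ scanned in phase $i$ has $\rho(J)<2^iL^{-M}$. If $\rho(J)>0$, this forces $i\ge1$, and the $M$ intervals completed in phase $i-1$ prove (b). Property (b) passes to subintervals of $J$. We obtain (a) by also splitting $I$ at rate $\beta$.
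\end{proof}

\subsection{Marking nested intervals}\label{sub:forest}

We build a forest whose nodes are pairs $(I,\kappa)$ as above. The roots have depth $0$ and are the pairs in which $I$ is the whole stream. The children of $(I,\kappa)$ are the pairs $(J,\kappa')$ such that $J$ is a gap produced by Lemma \ref{lem:mark} for $(I,\kappa)$ and $\kappa'\le\kappa$ coordinatewise. Let $T$ be the union of the marks of all nodes of depth less than $d$.

A node of depth $j<d$ is determined by $j$ choices of a gap and a non-increasing sequence of $j+1$ profiles. Such a sequence is specified by saying, for each letter $a$ and each of the $h$ powers of two, how many of its terms have $\kappa_a$ at least that power. There are thus at most $(d+1)^{nh}$ sequences, and
\begin{equation}\label{eq:T}
|T|\le(d+1)^{nh}\sum_{j<d}B(B+1)^j\le(d+1)^{nh}(B+1)^d=R^{O(n\log R)}.
\end{equation}
The same bound holds for the number of nodes of depth less than $d$.

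\subsection{No count doubles in a gap}

\begin{proof}[Proof of Proposition \ref{prop:double}]
Suppose that $(s,t]$ is a gap of $T$ and $F_w(t)>2F_w(s)$ for some $|w|\le M$. For an interval $I=(l,l']$ containing $(s,t]$ and a word $u$ with $\Phi_u(l,t]>0$, put
\[
q(I,u)=1-\frac{\Phi_u(l,s]}{\Phi_u(l,t]},\qquad
\psi(I,u)=\log\frac{x(I)^u}{\Phi_u(l,t]}.
\]
Then $0\le q\le1$, and $q=0$ for the empty word. By \eqref{eq:sub}, $\psi\ge0$.

We construct pairs $(I_j,u_j)$ for $0\le j\le d$ such that
\begin{equation}\label{eq:q}
q(I_j,u_j)>\frac12-\frac j{2d}
\end{equation}
and such that $I_j$, with the profile of $u_j$, is a node of depth $j$. Note that \eqref{eq:q} makes $u_j$ non-empty. Start with the whole stream and $u_0=w$. By \eqref{eq:range}, $\psi(I_0,u_0)\le\Psi$.

\emph{Passing to the next scale.} Let $j<d$ and write $(I,u)=(I_j,u_j)$ with $I=(l,l']$. Let $\kappa$ be the profile of $u$. The marks of $(I,\kappa)$ belong to $T$, so one of its gaps $J=(m,m']$ contains $(s,t]$. For each factorization $u=u'v$, set
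\[
\pi(v)=\frac{\Phi_{u'}(l,m]\,\Phi_v(m,t]}{\Phi_u(l,t]}.
\]
By \eqref{eq:chen}, $\pi$ is a probability distribution on the at most $M+1$ suffixes of $u$, and
\[
q(I,u)=\sum_{v:\,\pi(v)>0}\pi(v)\,q(J,v).
\]
Suffixes with $\pi(v)<\xi$ have total probability at most $(M+1)\xi\le1/(2d)$. Hence some suffix has $\pi(v)\ge\xi$ and $q(J,v)\ge q(I,u)-1/(2d)$. Put $(I_{j+1},u_{j+1})=(J,v)$. Then \eqref{eq:q} holds for $j+1$. All letters of $v$ occur in $J$, and the profile of $v$ is at most $\kappa$, so we have moved to a child of $(I,\kappa)$.

\emph{The potential always decreases.} Let $\theta=x(J)^v/x(I)^v$. From $\pi(v)\ge\xi$ and \eqref{eq:sub} we get $\Phi_v(m,t]\ge\xi\,\Phi_u(l,t]/x(I)^{u'}$. Therefore
\[
\psi(J,v)\le\psi(I,u)+\log(1/\xi)+\log\theta .
\]
Since $v$ is non-empty, Lemma \ref{lem:mark}(a) gives $\theta\le\beta=(\xi/3)^2$. It follows that
\begin{equation}\label{eq:drop}
\psi(J,v)\le\psi(I,u)-1+\tfrac12\log\theta .
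\end{equation}

\emph{The potential contracts if the profile is unchanged.} Suppose that $v$ also has profile $\kappa$. Then $v$ contains each letter $a$ at least $\kappa_a$ times, so $0<\theta\le\rho(J)\le\beta\le\frac12$. Lemma \ref{lem:mark}(b) gives disjoint intervals $J_1<\dots<J_M$ in $(l,m]$ of richness at least $\rho(J)/2\ge\theta^2$. Thus
\[
x^a(J_i)\ge\theta^{2/\kappa_a}\,x^a(I)\qquad\text{whenever }\kappa_a>0.
\]
The word $u$ contains each letter $a$ at most $2\kappa_a$ times. By \eqref{eq:spread},
\[
\Phi_u(l,t]\ge\theta^{4n}\,x(I)^u,\qquad\text{that is,}\qquad\log\theta\le-\frac{\psi(I,u)}{4n}.
\]
Substituting in \eqref{eq:drop} yields
\begin{equation}\label{eq:contract}
\psi(J,v)\le\Bigl(1-\frac1{8n}\Bigr)\psi(I,u)-1 .
\end{equation}

The profile can change at most $nh$ times. Hence \eqref{eq:contract} holds in at least $\lceil8n\log\Psi\rceil+1$ of the $d$ steps, and by \eqref{eq:drop} the potential does not increase in the others. After $\lceil8n\log\Psi\rceil$ contracting steps we have $\psi\le1$. After one more we have $\psi<0$, a contradiction. The bound on the number of marks is \eqref{eq:T}.
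\end{proof}

\subsection{From a factor two to small error}

\begin{cor}\label{cor:fine}
For $0<\eta\le1$ one can mark $\eta^{-1}R^{O(n\log R)}$ events so that $F_w(t)\le(1+\eta)F_w(s)$ for every gap $(s,t]$ and all $|w|\le M$.
\end{cor}

\begin{proof}
Split each gap $(s,t]$ of Proposition \ref{prop:double} at rate $\eta/2$. Let $(s',t']\subset(s,t]$ be a new gap and let $w=ua$. For $r\in(s,t]$ we have $F_u(s)\le F_u(r-)\le2F_u(s)$. Two applications of \eqref{eq:rec} give
\[
F_w(t')-F_w(s')\le\eta\,F_u(s)\,x^a(s,t]\le\eta\bigl(F_w(t)-F_w(s)\bigr)\le\eta F_w(s)\le\eta F_w(s').\qedhere
\]
\end{proof}

\subsection{One pass}\label{sub:pass}

The remaining step is the merge-and-reduce scheme of Bentley and Saxe \cite{BS}.

\begin{proof}[Proof of Theorem \ref{thm:main}]
Call a reweighting \emph{$\delta$-accurate} if, for every suffix and every $|w|\le M$, its moment is $\approx_{\delta|w|}$ the original one. By \eqref{eq:chen} and positivity, concatenating $\delta$-accurate reweightings of two streams gives a $\delta$-accurate reweighting of their concatenation. A $\delta'$-accurate reweighting of a $\delta$-accurate one is $(\delta+\delta')$-accurate.

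Let \textsc{Reduce} reverse a stream, mark it as in Corollary \ref{cor:fine}, merge using these marks for every letter, and reverse it back. By Lemma \ref{lem:merge} with $m=M$, the result is $2\eta$-accurate. It has at most $Q=\eta^{-1}R^{O(n\log R)}$ non-zero weights.

After $t$ events, cut the stream into consecutive parts whose lengths are the powers of two in the binary expansion of $t$. Algorithm \ref{alg:stream} holds one summary for each part. A single event is its own summary. The summary of $2^j$ events is obtained by concatenating the summaries of the two halves and applying \textsc{Reduce}, so it is $2\eta j$-accurate. Since $t\le L$, the concatenation $\hat\sigma$ of all summaries is $2\eta\log_2L$-accurate. With $\eta=\epsilon/(4M\log_2L)$, every moment is correct up to a factor $e^{\pm\epsilon/2}$, which lies in $[1-\epsilon,1+\epsilon]$.

The algorithm stores $O(Q\log L)$ events and calls \textsc{Reduce} at most $\log_2L$ times per arrival. A call consists of $R^{O(n\log R)}$ scans of at most $2Q$ events. A query for $w$ updates the moments of all prefixes of $w$ by \eqref{eq:chen}, at $O(M^2)$ operations per stored event. For integer weights all numbers involved are rationals with $R^{O(1)}$ bits, once $\eta$ is rounded down to the reciprocal of an integer. (We may assume $\eta\ge1/L$, since otherwise the whole stream fits within the stated bound.)
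\end{proof}

\section{Patterns as addresses}\label{sec:lower}

In this section $A=\{a,b\}$ and all weights are $1$, so streams are strings. The parameters of the previous section are no longer in use.

A \emph{factor-two sketch} consists of a randomized encoding of strings and a decoder, which may share their random bits. For each fixed string $\sigma$ and each fixed $|w|\le M$, the decoder must return a number in $[\Phi_w(\sigma)/2,\,2\Phi_w(\sigma)]$ with probability at least $9/10$. The encoder may see the whole string and use unlimited time.

\begin{thm}\label{thm:lower}
There are constants $c,C>0$ such that, for all sufficiently large $M$, every factor-two sketch for binary strings of length at most $\exp(C\log^2M)$ uses at least
\[
\exp\Bigl(c\,\frac{\log^2M}{\log^*M}\Bigr)
\]
bits. In particular, no sketch has size polynomial in $M$ and $\log L$.
\end{thm}

We use the standard bound for random access codes \cite{ANTV}:
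\begin{equation}\label{eq:index}
\parbox{0.8\textwidth}{an encoding of $N$ arbitrary bits from which each given bit can be recovered with probability at least $4/5$ has length at least $N/4$.}
\end{equation}
By Fano's inequality this also holds with shared randomness.

We hide bits at the leaves of a tree of nested substrings. The constructions in \cite{KKS,BC} do so with a new letter for each level, which limits them to polynomially many leaves. We reuse two letters on order $\log M$ levels. An address then no longer determines where a pattern can occur, but it determines where almost all occurrences lie.

\subsection{Costs of placements}

Put $g=258$ and $H=g^2$.

\begin{defn}
A \emph{run slot} $(c,e)$ accepts only the letter $c$ and has cost $e\in\{0,\dots,H\}$. The \emph{pin} is the run slot $(a,0)$. A \emph{hole} $\square$ is a slot that accepts both letters and has cost $H$. A \emph{template} is a finite sequence of slots.

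A \emph{placement} of a word in a template is a non-decreasing map from the positions of the word to slots that accept the corresponding letters. Its \emph{cost} is the sum, over all positions, of the costs of their slots.
\end{defn}

A slot of cost $e$ will later become a run of length proportional to $\Lambda^{-e}$, for a large $\Lambda$. Cheap placements will then account for nearly all occurrences.

If a template is written as a concatenation of \emph{pieces}, the \emph{span} of a placed word consists of the pieces from the one containing its first letter to the one containing its last.

\subsection{Many words with different preferences}

We need many words, each of which has its own preferred block and gains little from being spread over all the other blocks.

\begin{lem}\label{lem:blocks}
For every sufficiently large integer $B$ there is a positive integer $\ell\le B^{6\log^*B}$ with the following property. For every positive multiple $K$ of $\ell$ there are words $U_z$, templates $C_z$ and numbers $c_z$, for $z=1,\dots,B$, such that:
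\begin{enumerate}
\item[(a)] $U_z$ has length $K$ and begins and ends with $b$. The template $C_z$ consists of at most $K$ run slots, each of cost at least $1$.
\item[(b)] $U_z$ has a placement of cost $c_z$ in $C_z$.
\item[(c)] Consider a concatenation of at most $5B$ pieces, each of which is a pin, a hole or one of $C_1,\dots,C_B$. Every placement of $U_z$ in it costs at least $c_z-K/12$. If no piece is $C_z$, every placement costs at least $c_z+7K/12$.
\end{enumerate}
\end{lem}

\begin{proof}
Put $P=B^2$ and let $P_0$ be a positive multiple of $P$. We build families of words $U_z$ and \emph{blocks} $C_z$ on levels $k=0,1,\dots$, indexed by sets $Z_k$. On each level all words have the same length.

\emph{The construction.} On level $0$, let $Z_0=\{1,\dots,256\}$ and
\[
U_i=\bigl(b\,a^i\,b^{g-1-i}\bigr)^{P_0},\qquad
C_i=\bigl((b,i^2)\,(a,(g-i)^2)\,(b,i^2)\bigr)^{P_0}.
\]
One period of $U_i$, placed anywhere in $C_{i'}$, costs
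\begin{equation}\label{eq:quad}
i(g-i')^2+(g-i)i'^2=g\bigl(i(g-i)+(i-i')^2\bigr).
\end{equation}
Set $c_i=P_0\,g\,i(g-i)$.

For higher levels we use graphs of polynomials, as in the designs of Nisan and Wigderson \cite{NW}. Let $q_1=16$ and $q_{k+1}=q_k^{\sqrt{q_k}/2}$. These are powers of four. Inductively $|Z_{k-1}|=q_k^2$, so we can identify $Z_{k-1}$ with the plane over the field with $q_k$ elements. Let $Z_k$ be the set of graphs of polynomials of degree less than $\sqrt{q_k}$. Then $|Z_k|=q_{k+1}^2$. Each $z\in Z_k$ is a subset $\{y_1,\dots,y_{q_k}\}$ of $Z_{k-1}$, and two different graphs share fewer than $\sqrt{q_k}$ points. Put
\[
U_z=(U_{y_1}\cdots U_{y_{q_k}})^P,\qquad C_z=(C_{y_1}\cdots C_{y_{q_k}})^P,\qquad c_z=P\sum_ic_{y_i}.
\]
Properties (a) and (b) hold on every level, with $K$ the common length of the words.

\emph{The cost bound.} Define the \emph{excess} of a placement of $U_z$ as $(\text{cost}-c_z)/|U_z|$. Let $\mu_k=1-\sum_{i=1}^kq_i^{-1/2}$. The terms of the sum are $\frac14,\frac1{16},2^{-32},\dots$, so $\frac23<\mu_k\le1$. We claim that for $z\in Z_k$, every placement of $U_z$ in a concatenation of $j$ pins, holes and level-$k$ blocks satisfies
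\begin{equation}\label{eq:excess}
\text{excess}\ \ge\ \mu_k\,\mathbf 1[\text{no piece is }C_z]-\frac{(H+k)(j+k)}{P}.
\end{equation}
On every level, at most $j$ periods of $U_z$ meet more than one piece, because each boundary between pieces is straddled by at most one period.

On level $0$, a period of $U_i$ that meets several pieces has excess at least $-i(g-i)\ge1-H$ per letter. Any other period lies in a single block or hole, since a pin does not accept $b$. By \eqref{eq:quad}, and since $H-i(g-i)\ge1$, its excess per letter is $0$ in $C_i$ and at least $1$ elsewhere. Averaging over the $P_0\ge P$ periods proves \eqref{eq:excess}.

Now let $k\ge1$. The word $U_z$ consists of $q_kP$ words of level $k-1$, which we call subwords. Cut each block into its $q_kP$ blocks of level $k-1$. This gives at most $jq_kP$ pieces. The spans of consecutive subwords overlap in at most one piece, so the average span has at most $j+1$ pieces.

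Suppose that no original piece is $C_z$. Then each original piece contains $C_y$ for at most $\sqrt{q_k}$ of the points $y\in z$. Considering the periods that lie in a single original piece, we see that a fraction at least $1-j/P-q_k^{-1/2}$ of the subwords have a span that does not contain their own block.

Apply \eqref{eq:excess} on level $k-1$ to each subword and its span, and average. The error term is affine in the size of the span. Whether or not $C_z$ is present, we obtain
\[
\text{excess}\ \ge\ (\mu_{k-1}-q_k^{-1/2})\,\mathbf 1[\text{no piece is }C_z]-\frac jP-\frac{(H+k-1)(j+k)}P .
\]
This implies \eqref{eq:excess} on level $k$.

\emph{The parameters.} Stop at the first level $s$ with $|Z_s|\ge B$, and keep $B$ of its members. Then $q_1<\dots<q_s<B$. Since $\sqrt{q_{k+1}}\ge2^{\sqrt{q_k}}$, we have $1\le s\le\log^*B$. For $j\le5B$ and large $B$, the error term in \eqref{eq:excess} is at most $1/12$, which proves (c). The words have length $(P_0/P)\,\ell$, where
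\[
\ell=gP\prod_{k=1}^s(q_kP)\le B^{3s+3}\le B^{6\log^*B}.\qedhere
\]
\end{proof}

\subsection{Nesting}

For large $M$, put
\[
B=\bigl\lfloor M^{1/(12\log^*M)}\bigr\rfloor,\qquad\Lambda=M^{100}.
\]
The integer $\ell$ of Lemma \ref{lem:blocks} is then at most $\sqrt M$. Set
\[
K_j=\ell\,(60H)^j,\qquad S_j=\Lambda^{(H+1)j+1},
\]
and let $D$ be the largest integer with $5K_D\le M$. Thus $D=\Theta(\log M)$.

A string $\sigma$ and a word $w$ form a \emph{$j$-pair} if $w$ begins and ends with $b$ and
\[
\|\sigma\|\le S_j,\qquad|w|\le5K_j,\qquad\Phi_w(\sigma)\ge(S_j\Lambda^{-2H})^{|w|}.
\]

Fix $1\le j\le D$, write $K=K_j$ and $S=S_{j-1}$, and take the family of Lemma \ref{lem:blocks} for this $K$. Given strings $\tau_1,\dots,\tau_B$ of length at most $S$, consider the template with $5B$ pieces
\[
(C_1\ \pin\ \square_1\ \pin\ C_1)\cdots(C_B\ \pin\ \square_B\ \pin\ C_B).
\]
Replace each run slot $(c,e)$ by $S\Lambda^{H-e}$ copies of $c$, and each hole $\square_z$ by $\tau_z$. Call the resulting string $\sigma$. For a word $w$, define
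\[
w^{(z)}=U_z\,a^K\,w\,a^K\,U_z .
\]
The two copies of $U_z$ select the $z$th part of the template. The two long runs are drawn to the pins and hold $w$ between them.

\begin{lem}\label{lem:nest}
There are numbers $\Gamma_z>0$, not depending on $w$, such that whenever $(\tau_z,w)$ is a $(j-1)$-pair, $(\sigma,w^{(z)})$ is a $j$-pair and
\[
\Gamma_z\,\Phi_w(\tau_z)\le\Phi_{w^{(z)}}(\sigma)\le\Bigl(1+\frac1M\Bigr)\Gamma_z\,\Phi_w(\tau_z).
\]
\end{lem}

\begin{proof}
For a run of length $X$, the moment $\Phi_{c^k}(c^X)$ equals $\binom Xk$ or $X^k/k!$. In both cases
\begin{equation}\label{eq:run}
\Phi_{c^{k+1}}(c^X)\ge\frac X{2M}\,\Phi_{c^k}(c^X)\qquad(k<M,\ X\ge2M).
\end{equation}
Write $W=w^{(z)}$. We have $|w|\le5K_{j-1}=K/(12H)$, so $4K\le|W|\le5K\le M$. Factor $\sigma=\sigma'\tau_z\sigma''$ around the hole $\square_z$, and put
\[
\Gamma_z=\Phi_{U_za^K}(\sigma')\,\Phi_{a^KU_z}(\sigma''),\qquad G=\Gamma_z\Phi_w(\tau_z).
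\]

\emph{The lower bound.} Chen's identity gives $\Phi_W(\sigma)\ge G$. To estimate $\Gamma_z$, place the two copies of $U_z$ in the two copies of $C_z$ and the long runs on the adjacent pins. Iterating \eqref{eq:run} gives $\Gamma_z\ge(S\Lambda^H/2M)^{4K}\Lambda^{-2c_z}$. Since $(\tau_z,w)$ is a $(j-1)$-pair, $\Phi_w(\tau_z)\ge(S\Lambda^H)^{|w|}\Lambda^{-K/4}$. Together,
\begin{equation}\label{eq:G}
G\ge(S\Lambda^H)^{|W|}\,M^{-8K}\,\Lambda^{-2c_z-K/4}.
\end{equation}
As $c_z\le HK$ and $S\Lambda^H=S_j/\Lambda$, this implies
\[
G\ge(S_j/\Lambda)^{|W|}\Lambda^{-(2H+1)K}\ge(S_j\Lambda^{-2H})^{|W|}.
\]
The template has at most $B(2K+3)\le M^2$ slots, so $\|\sigma\|\le M^2S\Lambda^H\le S_j$. Thus $(\sigma,W)$ is a $j$-pair.

For the upper bound, apply Chen's identity at every boundary between slots. This writes $\Phi_W(\sigma)$ as a sum over placements of $W$. Call a placement \emph{anchored} if the span of each of the two copies of $U_z$ contains a piece $C_z$, and each of the two runs $a^K$ has a letter on a pin.

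\emph{Placements that are not anchored.} Such a placement costs at least $2c_z+K/2$. If a span misses $C_z$, this is Lemma \ref{lem:blocks}(c) applied to the two spans. If a long run misses the pins, it alone costs at least $K$, while the two copies of $U_z$ cost at least $2c_z-K/6$.

A slot of cost $e$, including a hole, holds at most $S\Lambda^{H-e}$ letters. By \eqref{eq:sub}, a placement therefore contributes at most $(S\Lambda^H)^{|W|}\Lambda^{-\text{cost}}$. There are at most $(M^2)^{5K}$ placements. By \eqref{eq:G}, those that are not anchored contribute at most
\[
M^{18K}\Lambda^{-K/4}G=M^{-7K}G\le\frac G{2M}.
\]

\emph{Anchored placements.} The first $U_z$ ends in or after the first $C_z$, and the second $U_z$ starts in or before the second $C_z$. So $a^Kwa^K$ lies in $C_z\ \pin\ \square_z\ \pin\ C_z$. The two runs cannot meet the same pin, since $w$ contains $b$. Hence the first run meets the left pin and the second meets the right pin. Since $w$ begins and ends with $b$, it lies entirely in $\square_z$. Anchored placements thus contribute at most
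\[
\sum_{0\le i,i'<K}\Phi_{U_za^{K-i}}(\sigma')\;\Phi_{a^iwa^{i'}}(\tau_z)\;\Phi_{a^{K-i'}U_z}(\sigma'').
\]
By \eqref{eq:sub}, the middle factor is at most $S^{i+i'}\Phi_w(\tau_z)$. The string $\sigma'$ ends in $S\Lambda^H$ copies of $a$. Applying \eqref{eq:chen} at the start of this run and then \eqref{eq:run}, we get
\[
\Phi_{va}(\sigma')\ge\frac{S\Lambda^H}{2M}\,\Phi_v(\sigma')\qquad\text{for all }|v|<M.
\]
The mirror image holds for $\sigma''$. The sum is therefore at most
\[
G\sum_{i,i'\ge0}(2M\Lambda^{-H})^{i+i'}\le\Bigl(1+\frac1{2M}\Bigr)G .\qedhere
\]
\end{proof}

\subsection{Reading a bit}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
Take $N=B^D$ bits, one at each leaf of the complete $B$-ary tree of height $D$. Represent a bit by $\tau=ba^\lambda b$, with $\lambda=1$ or $\lambda=100$. Then $\Phi_{bab}(\tau)=\lambda$, while $\Phi_{bb}(\tau)$ is a constant $\nu\in\{1,2\}$ that depends only on the event map. Both $(\tau,bab)$ and $(\tau,bb)$ are $0$-pairs.

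Combine the strings up the tree by the nesting construction, for $j=1,\dots,D$. The string $\sigma$ at the root has length at most $S_D=\exp O(\log^2M)$. Given a leaf, apply the maps $w\mapsto w^{(z)}$ along its path to the root, starting from $bab$ and from $bb$. This gives two words $W_1,W_0$ of length at most $M$, which do not depend on the bits.

In the ratio $\Phi_{W_1}(\sigma)/\Phi_{W_0}(\sigma)$, the factors $\Gamma_z$ of Lemma \ref{lem:nest} cancel. The ratio therefore equals $\lambda/\nu$ up to a factor $(1+1/M)^D\le2$. With probability at least $4/5$, a factor-two sketch answers both queries correctly, and so determines $\lambda$ up to a factor $8$. This distinguishes $1$ from $100$. By \eqref{eq:index}, the sketch has at least $B^D/4=\exp\Omega(\log^2M/\log^*M)$ bits.
\end{proof}

\section{Applications: large alphabets and functions of streams}

\subsection{Large alphabets}

When $n$ is much larger than $M$, it is better to give each letter its own marks and to read a pattern from both ends. The memory then drops to roughly the square root of the number of moments.

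\begin{thm}\label{thm:large}
Let $m=\lceil M/2\rceil$ and $0<\epsilon<1$.
\begin{enumerate}
\item A deterministic one-pass algorithm stores $O(\epsilon^{-1}n^mM^2\log^3(LM))$ events and returns every $\Phi_w(\sigma)$ with $|w|\le M$ up to a factor $1\pm\epsilon$.
\item If $n\ge m$, every factor-two sketch for strings of length at most $2n^m$ over $n$ letters uses at least $\frac14\lfloor n/m\rfloor^m$ bits.
\end{enumerate}
\end{thm}

\begin{proof}
(1) Let $0<\eta\le1$. For a single running count, mark an event whenever the count exceeds $1+\eta$ times its value at the previous mark, or at time zero if there is none. By \eqref{eq:range}, this makes $O(\eta^{-1}M\log(LM))$ marks. Let $T_a$ collect these marks for $F_u$ and $F_{ua}$, for all $|u|<m$, together with the corresponding marks of the reversed stream. The merged stream $\tau$ has $O(\eta^{-1}n^mM\log(LM))$ non-zero weights. By Lemma \ref{lem:merge} and its mirror image, it preserves the moment of each word $u$ with $|u|\le m$ up to $\approx_{2\eta|u|}$, on every initial and every final real interval.

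Now write a word with $2\le|w|\le M$ as $w=uv$, where $1\le|u|,|v|\le m$. Define measures by $\mu(0,t]=\Phi_u(0,t]$ and $\nu(t,\infty)=\Phi_v(t,\infty)$. They record the last time of an occurrence of $u$ and the first time of an occurrence of $v$. Hence
\[
\Phi_{uv}(\sigma)=(\mu\otimes\nu)\{r<r'\}=\int\mu(0,r')\,d\nu(r')=\int\nu(r,\infty)\,d\mu(r).
\]
Use the first integral to replace $\mu$ by its counterpart for $\tau$, and then the second to replace $\nu$. This gives $\Phi_w(\tau)\approx_{2\eta|w|}\Phi_w(\sigma)$.

The marks can be computed for one word at a time. Use this reduction in Section \ref{sub:pass}, with accuracy required only for whole streams. The choice $\eta=\epsilon/(4M\log_2L)$ and the $O(\log L)$ summaries give the stated bound.

(2) We use nested brackets, in the spirit of \cite{KKS,BC}. Let $k=\lfloor n/m\rfloor$ and take distinct letters $c_{j,i}$ for $j\le m$ and $i\le k$. A string of height $1$ lists an arbitrary subset of the letters $c_{1,i}$. A string of height $j>1$ has the form
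\[
(c_{j,1}\,\tau_1\,c_{j,1})\cdots(c_{j,k}\,\tau_k\,c_{j,k}),
\]
where the $\tau_i$ have height $j-1$. A string of height $m$ encodes $k^m$ bits and has length at most $2n^m$. The word
\[
c_{m,i_m}\cdots c_{2,i_2}\,c_{1,i_1}\,c_{2,i_2}\cdots c_{m,i_m}
\]
has length $2m-1\le M$. It occurs exactly when the subset at address $(i_m,\dots,i_2)$ contains $c_{1,i_1}$. Now apply \eqref{eq:index}.
\end{proof}

\subsection{Kernels and frequency moments}

Relative errors survive sums and products of non-negative quantities. Both sketches therefore answer the following queries, all of which may be chosen after the stream has passed.
\begin{itemize}
\item Every functional $\sum_{|w|\le M}\ell_w\Phi_w(\sigma)$ with $\ell_w\ge0$ is obtained up to a factor $1\pm\epsilon$.
\item Every kernel $\sum_{|w|\le M}\ell_w\Phi_w(\sigma)\Phi_w(\tau)$ with $\ell_w\ge0$ is obtained up to a factor $(1\pm\epsilon)^2$ from sketches of $\sigma$ and $\tau$ computed separately. This covers the subsequence kernel without gap penalty \cite{Lodhi} and the truncated signature kernel \cite{KO} of monotone paths, however small the kernel value is.
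\item For each $r>0$, the ordered analogue $\sum_{|w|=M}\Phi_w(\sigma)^r$ of the frequency moments of \cite{AMS} is obtained up to a factor $(1\pm\epsilon)^r$. The number of distinct patterns is obtained exactly.
\end{itemize}

\begin{rem}
For weights of either sign with $|\lambda_i|\ge1$ and $\sum_i|\lambda_i|\le L$, replace $(\lambda,a)$ by $(|\lambda|,a^+)$ or $(|\lambda|,a^-)$ according to the sign, and sketch over $2n$ letters. The substitution $a^\pm\mapsto\pm a$ recovers $\Phi(\sigma)$. Each $\Phi_w(\sigma)$ is then estimated with error at most $\epsilon\,\Phi_w(|\sigma|)$, where $|\sigma|$ is the stream with weights $|\lambda_i|$.
\end{rem}

\appendix

\section{The cost of exact moments}\label{app:exact}

For comparison we recall why exact moments need exponential memory. The argument is the classical one behind Mal'cev's identities for nilpotent groups.

Say that a pair of strings $(\sigma,\tau)$ has \emph{leading term $E$ in degree $k$} if $E$ is homogeneous of degree $k$ and $\Phi(\sigma)-\Phi(\tau)-E$ has only terms of higher degree. A letter $a$ and the empty string have leading term $a$ in degree $1$.

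Let $c$ be a letter or the empty string, and put $\Delta=\Phi(\sigma)-\Phi(\tau)$. Then
\[
\Phi(\sigma c\tau)-\Phi(\tau c\sigma)=\Delta\,\Phi(c\tau)-\Phi(\tau c)\,\Delta .
\]
So $(\sigma c\tau,\tau c\sigma)$ has leading term $[E,f+c]$ in degree $k+1$. Here $f$ is the degree one part of $\Phi(\tau)$, and an empty $c$ is read as $0$. By induction, pairs of strings of length less than $2^M$ have leading terms that span the degree $M$ part of the free Lie algebra. By Witt's formula \cite{Reu}, its dimension is $N=(1+o(1))\,n^M/M$ as $M\to\infty$.

Choose $N$ pairs with independent leading terms, and concatenate one string from each pair. Exchanging a string for its partner changes the degree $M$ part of $\Phi$ by the leading term of that pair. The $2^N$ choices therefore give different moments of order $M$, on strings of length at most $(2n)^M$. A summary that determines them exactly needs at least $N$ bits.

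\section{Algorithms}

Only events of non-zero weight are stored, each with its original time stamp.

\begin{algorithm}[H]
\caption{\textsc{Reduce}$(\sigma,\eta)$}
\begin{algorithmic}
\State Reverse $\sigma$.
\State Build the forest of Section \ref{sub:forest} and collect its marks $T$.
\State Split every gap of $T$ at rate $\eta/2$.
\State In each resulting gap, move the weight of each letter to its first occurrence.
\State Reverse the result and return it.
\end{algorithmic}
\end{algorithm}

\begin{algorithm}[H]
\caption{Relative error sketch}\label{alg:stream}
\begin{algorithmic}
\State Set $\eta\gets\epsilon/(4M\log_2L)$ and let $\Sigma_0,\Sigma_1,\dots$ be empty.
\For{each arriving event $\sigma_t$}
  \State $\tau\gets(\sigma_t)$, $j\gets0$
  \While{$\Sigma_j$ is not empty}
    \State $\tau\gets\textsc{Reduce}(\Sigma_j\tau,\eta)$, empty $\Sigma_j$, $j\gets j+1$
  \EndWhile
  \State $\Sigma_j\gets\tau$
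\EndFor
\State \textbf{Query} $(w,s)$: return $\Phi_w$ of the events of $\cdots\Sigma_2\Sigma_1\Sigma_0$ with time stamp at least $s$.
\end{algorithmic}
\end{algorithm}

\end{document}
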